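\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\St}{St}

\begin{document}

\title[Attaining the Bounds on Choquet Risk Measures]{The Order of Additivity Needed to Attain the Bounds on Choquet Risk Measures with Ambiguous Marginals}
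\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghossoub, Saunders, and Zhang found the largest and smallest Choquet integrals of a loss function over all capacities on a finite product space with two given marginals. Their optimizers can involve an interaction among all points of the product. We show that interactions of much lower order suffice, for any number $d\geq2$ of marginals. If the $i$-th marginal is a mixture of $0$--$1$ capacities that each depend on at most $k_i$ points, then each bound is attained by a $(k_1+\dots+k_d+1)$-additive coupling. Every marginal satisfies this hypothesis with $k_i$ equal to the size of its space. In the worst case, the order is optimal for $d=2$ and within one of optimal for all $d$. For probability marginals, the optimal order is $2\lfloor d/2\rfloor+1$. We also extend the bounds to continuous capacities and bounded Borel losses on Polish spaces, where they remain sharp over continuous couplings.
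\end{abstract}

\maketitle

{\small\noindent\textit{Key Words and Phrases:} Optimal Transport, Capacities, Risk Measures, $k$-Additivity, Simple Games, Decision Trees.}

\section{Introduction}

The loss that a bank suffers from counterparty defaults depends on both market and credit risk factors. Each group of factors can be modelled separately, but their dependence is hard to estimate. It is therefore common to bound the risk over all joint models with the given marginals. For expected losses this is an Optimal Transport (OT) problem \cite{GY}. Versions for spectral and distortion risk measures are studied in \cite{GHS,LWWZ}, and the largest probability of an event under uniform marginals is studied in \cite{CW}.

When the marginal models are themselves ambiguous, they can be described by capacities, in the spirit of Schmeidler \cite{Schmeidler}. Transport problems for capacities and lower probabilities were formulated by Gal and Niculescu \cite{GN}, Torra \cite{Torra}, and Caprio \cite{Caprio}, while B\'erczi et al.\ \cite{Berczi} constructed submodular couplings of submodular marginals. The closest work to ours is that of Ghossoub, Saunders, and Zhang \cite{GSZ}. Their main theorem identifies the largest and smallest couplings $\pi^*$ and $\pi_*$ of two capacities on finite sets, and so gives explicit sharp bounds on the Choquet integral of every loss function.

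These bounds are sharp over a very large class of joint models. The usual measure of the complexity of a capacity is its order of additivity \cite{Grabisch97}: a capacity is $K$-additive if its M\"obius transform vanishes on sets with more than $K$ points. On spaces with $n$ and $m$ points, order $1$ corresponds to classical OT, and order $nm$ to the problem solved in \cite{GSZ}. The capacities $\pi^*$ and $\pi_*$ can both have order $nm$. One might therefore expect that excluding interactions of high order would narrow the bounds. We are not aware of earlier results on the order at which the bounds are reached.

In this paper, we determine the worst-case order to within one, for any number $d\geq 2$ of marginals on finite sets. We say that a capacity has \emph{width} at most $k$ if it is a mixture of $0$--$1$ capacities that each depend on at most $k$ points. The width never exceeds the size of the space. It equals the order of additivity for probabilities, $2$-additive capacities, and belief and plausibility functions. Our main result, Theorem~\ref{thm:main}, shows that for marginals of widths at most $k_1,\dots,k_d$, each bound is attained by an explicit coupling of order at most
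\[
k_1+\dots+k_d+1.
\]
This coupling depends on the loss, and it gives the loss exactly the same distribution function as $\pi^*$, respectively $\pi_*$. In the setting of \cite{GSZ}, with no further assumption, order $n+m+1$ thus replaces order $nm$. For two probability marginals, order $3$ suffices on spaces of any size. Theorem~\ref{thm:sharp} shows that, in the worst case, the order is optimal for $d=2$ and within one of optimal for every $d$. It also gives the exact value $2\lfloor d/2\rfloor+1$ for probability marginals.

Section~\ref{sec:prelim} collects the required background, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} constructs the optimal couplings and proves the lower bounds on their order. Section~\ref{sec:polish} treats continuous capacities and bounded Borel losses on Polish spaces. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

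\section{Preliminaries}\label{sec:prelim}

\subsection{Capacities and Choquet Integrals}
We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. A general reference for this section is \cite{GrabischBook}.

\begin{definition}
A \emph{capacity} on a measurable space $(S,\Sigma)$ is a nondecreasing function $\gamma:\Sigma\to[0,1]$ with $\gamma(\emptyset)=0$ and $\gamma(S)=1$. Its \emph{conjugate} is $\bar\gamma(A):=1-\gamma(S\setminus A)$. The \emph{Choquet integral} of a bounded measurable function $f$ is
\[
\gamma(f):=\int_0^\infty\gamma(f\geq t)\,dt+\int_{-\infty}^0\big(\gamma(f\geq t)-1\big)\,dt.
\]
A \emph{simple game} is a capacity with values in $\{0,1\}$. Its sets of value $1$ are called \emph{winning}.
\end{definition}

Replacing $\{f\geq t\}$ by $\{f>t\}$ does not change the integral, and $\bar\gamma(-f)=-\gamma(f)$. If $\sigma$ is a simple game on a finite set, then
\begin{equation}\label{eq:simple}
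\sigma(f\geq t)=1\quad\Longleftrightarrow\quad\sigma(f)\geq t.
\end{equation}

\subsection{Order and Width on Finite Spaces}
Let $S$ be finite and $\Sigma=2^S$. The M\"obius transform $m^\gamma(B):=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\gamma(A)$ gives the unique multilinear expansion
\[
\gamma(A)=\sum_{B\subseteq S}m^\gamma(B)\prod_{x\in B}\one_A(x).
\]

\begin{definition}
The \emph{order} $\ord(\gamma)$ is the degree of this expansion, and $\gamma$ is \emph{$K$-additive} if $\ord(\gamma)\leq K$. A simple game $\sigma$ is \emph{carried} by $E\subseteq S$ if $\sigma(A)=\sigma(A\cap E)$ for all $A$. The \emph{width} $\wid(\gamma)$ is the least $k$ such that $\gamma$ is a convex combination of simple games, each carried by a set of at most $k$ points.
\end{definition}

A simple game has \emph{depth} at most $K$ if its value at any set $A$ can be found by asking at most $K$ questions of the form ``is $x\in A$?'', each chosen in light of the earlier answers. Such a game is $K$-additive. Indeed, it is a sum, over the sequences of answers that lead to the value $1$, of products of at most $K$ factors $\one_A(x)$ or $1-\one_A(x)$. This is the standard comparison of degree and decision tree depth \cite{BdW}.

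\begin{lemma}\label{lem:width}
Let $\gamma$ be a capacity on a finite set $S$.
\begin{enumerate}
\item We have $\ord(\gamma)\leq\wid(\gamma)\leq|S|$, and conjugation preserves order and width.
\item We have $\wid(\gamma)=\ord(\gamma)$ if $m^\gamma\geq0$ (belief functions), if $m^{\bar\gamma}\geq0$ (plausibility functions), or if $\ord(\gamma)\leq2$.
\item Let $P$ be a probability, and let $g(p)=\sum_{j=0}^kc_j\binom kjp^j(1-p)^{k-j}$ with $0=c_0\leq\dots\leq c_k=1$. Then $\wid(g\circ P)\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A game carried by $k$ points is $k$-additive, and $\gamma(A)=\int_0^1\one_{\{\gamma(A)\geq u\}}\,du$ expresses $\gamma$ as a mixture of simple games. Conjugation is affine and preserves degrees and carriers.

(2) If $m^\gamma\geq0$, the M\"obius expansion is itself a suitable mixture. The second case follows by conjugation. The third is known \cite{MCG}, and we recall the argument. Put $a_x=\one_A(x)$. For every pair with $m^\gamma(\{x,y\})<0$, substitute $a_xa_y=a_x+a_y-\max(a_x,a_y)$ in the expansion. The coefficient of $a_x$ becomes $\gamma(B_x\cup\{x\})-\gamma(B_x)\geq0$, where $B_x=\{y\neq x:m^\gamma(\{x,y\})<0\}$. All other coefficients are nonnegative too, and the coefficients sum to $\gamma(S)=1$.

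(3) Draw $k$ independent points from $P$. Then $g(P(A))$ is the sum over $j\in[k]$ of $c_j-c_{j-1}$ times the probability that at least $j$ of the draws lie in $A$.
\end{proof}

\section{Bounds over Couplings of a Given Order}\label{sec:problem}

\subsection{Problem Formulation}
Let $d\geq2$, and let $\bmu=(\mu_1,\dots,\mu_d)$ be capacities on nonempty finite sets $\cX_1,\dots,\cX_d$. Put $\cZ=\cX_1\times\dots\times\cX_d$, with projections $p_i:\cZ\to\cX_i$. The loss is a function $f:\cZ\to\bbR$.

\begin{definition}
A \emph{coupling} of $\bmu$ is a capacity $\pi$ on $\cZ$ such that $\pi(p_i^{-1}A)=\mu_i(A)$ for all $i$ and all $A\subseteq\cX_i$. We write $\Pi(\bmu)$ for the set of couplings, and $\Pi_K(\bmu)$ for the set of $K$-additive couplings.
\end{definition}

By monotonicity, every coupling lies between the set functions
\begin{equation}\label{eq:envelopes}
\pi_*(N):=\max_i\mu_i\big(\cX_i\setminus p_i(\cZ\setminus N)\big)
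\quad\text{and}\quad
\pi^*(N):=\min_i\mu_i(p_iN).
\end{equation}
For $d=2$, it is shown in \cite[Section 4.2]{GSZ} that these are themselves couplings, and the verification is the same for all $d$. Hence
\[
\cL(f):=\min_{\pi\in\Pi(\bmu)}\pi(f)=\pi_*(f)
\quad\text{and}\quad
\cU(f):=\max_{\pi\in\Pi(\bmu)}\pi(f)=\pi^*(f).
\]
Let $f_i^-(x)$ and $f_i^+(x)$ be the minimum and the maximum of $f$ on $p_i^{-1}\{x\}$. Then
\begin{equation}\label{eq:tails}
\pi_*(f\geq t)=\max_i\mu_i(f_i^-\geq t)
\quad\text{and}\quad
\pi^*(f\geq t)=\min_i\mu_i(f_i^+\geq t).
\end{equation}
Our problem is to find the least $K$ for which $\cL(f)$ and $\cU(f)$ are attained in $\Pi_K(\bmu)$.

\begin{remark}
The optimizers \eqref{eq:envelopes} can have the largest possible order. Let $d=2$, let $\cX_1$ be the only winning set of a simple game $\mu_1$, and let every nonempty set be winning for $\mu_2$. Then
\[
\pi^*(N)=\prod_x\Big(1-\prod_y\big(1-\one_N(x,y)\big)\Big),
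\qquad
\pi_*(N)=1-\prod_y\Big(1-\prod_x\one_N(x,y)\Big),
\]
and both have order $|\cX_1|\,|\cX_2|$.
\end{remark}

\section{The Optimal Transport Problem for $K$-Additive Capacities}\label{sec:main}

We first solve the problem for simple games, by constructing a coupling of small depth. A comonotone mixture of these couplings then solves the general problem. Throughout, $k_1,\dots,k_d$ are positive integers and
\[
s:=k_1+\dots+k_d.
\]

\subsection{Couplings of Simple Games}
Let $\cR$ and $\cC$ be finite linearly ordered sets, whose elements we call rows and columns. For $R\subseteq\cR$, $C\subseteq\cC$, and $H:\cR\times\cC\to\{0,1\}$, put $\St(R,C,H)=1$ if there is a nondecreasing map $\rho:C\to R$ with $H(\rho(c),c)=1$ for all $c\in C$. Otherwise put $\St(R,C,H)=0$. This function can be evaluated by the staircase walk familiar from searching a sorted matrix.

\begin{lemma}\label{lem:stair}
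The function $\St(R,C,H)$ has the following properties.
\begin{enumerate}
\item It is nondecreasing in $R$ and $H$, and nonincreasing in $C$.
\item It equals $1$ if some $r\in R$ has $H(r,c)=1$ for all $c\in C$. It equals $0$ if some $c\in C$ has $H(r,c)=0$ for all $r\in R$.
\item Given $R$ and $C$, not both empty, it can be evaluated by adaptively reading at most $|R|+|C|-1$ entries of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) follow from the definition. For (3), the value is $1$ if $C=\emptyset$, and it is $0$ if $R=\emptyset\neq C$. Otherwise, read $H(r,c)$ for $r=\min R$ and $c=\min C$. If $H(r,c)=1$, every admissible map on $C\setminus\{c\}$ extends by $\rho(c)=r$, so deleting $c$ does not change the value. If $H(r,c)=0$, every admissible map has $\rho(c)>r$ and therefore avoids $r$, so deleting $r$ does not change the value. One of the two sets is exhausted after at most $|R|+|C|-1$ steps.
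\end{proof}

A \emph{section} of $p_i$ is a map $T_i:\cX_i\to\cZ$ with $p_i(T_ix)=x$ for all $x$. A simple game on $\cX_i$ carried by at most $k_i$ points can be written as
\begin{equation}\label{eq:game}
\sigma_i(A)=\phi_i\big(\{j\in[k_i]:x_{ij}\in A\}\big),
\end{equation}
where $\phi_i$ is a simple game on $[k_i]$ and the points $x_{ij}\in\cX_i$ need not be distinct. The next result does not use the finiteness of the spaces.

\begin{proposition}\label{prop:games}
Let $\sigma_1,\dots,\sigma_d$ be as in \eqref{eq:game}, let $T_1,\dots,T_d$ be sections, and let $f:\cZ\to\bbR$. There is a simple game $F$ on $\cZ$, of depth at most $s+1$, which is a coupling of $\sigma_1,\dots,\sigma_d$ and satisfies
\begin{equation}\label{eq:target}
F(f\geq t)\geq\min_i\sigma_i(f\circ T_i\geq t)\qquad\text{for all }t\in\bbR.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.} Relabel the indices so that $f(T_ix_{i1})\leq\dots\leq f(T_ix_{ik_i})$ for every $i$. For $1\leq j\leq\max_ik_i$, let $z_j\in\cZ$ be the point whose $i$-th coordinate is $x_{i,\min(j,k_i)}$. Let
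\[
\cC=\{(i,j):i\in[d],\ j\in[k_i]\}\quad\text{and}\quad\cR=\cC\cup\{*\},
\]
each with an arbitrary fixed linear order. For $(i,j),(i',j')\in\cC$ with $i\neq i'$, let $z_{ij,i'j'}$ be the point obtained from $z_1$ by replacing its $i$-th coordinate with $x_{ij}$ and its $i'$-th coordinate with $x_{i'j'}$.

Given $N\subseteq\cZ$, define the matrix $H$ by
\[
H\big(*,(i',j')\big)=\one_N(T_{i'}x_{i'j'}),
\qquad
H\big((i,j),(i',j')\big)=
\begin{cases}
\one_N(z_{ij,i'j'}),&i\neq i',\\
0,&i=i'.
\end{cases}
\]
Put $D=\{j:z_j\in N\}$, and for $0\leq j\leq k_i$ put
\[
D^-_{ij}=D\cap[j],\qquad D^+_{ij}=(D\cap[j])\cup([k_i]\setminus[j]).
\]
Finally, set
\[
R=\{*\}\cup\{(i,j)\in\cC:\phi_i(D^-_{ij})=1\},
\qquad
C=\{(i,j)\in\cC:\phi_i(D^+_{ij})=0\},
\]
and $F(N):=\St(R,C,H)$. Thus $(i,j)$ belongs to $R$ when the status of $z_1,\dots,z_j$ already forces $\phi_i(D\cap[k_i])=1$, and it belongs to $C$ when it forces the value $0$.

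As $j$ runs from $0$ to $k_i$, the set $D^-_{ij}$ increases from $\emptyset$ to $D\cap[k_i]$, and $D^+_{ij}$ decreases from $[k_i]$ to $D\cap[k_i]$. Hence, for each $i$, there is an index $j_i\in[k_i]$ such that one of the following holds.
\begin{itemize}
\item[(W)] We have $\phi_i(D\cap[k_i])=1$. No pair $(i,j)$ is in $C$, and $(i,j)\in R$ exactly when $j\geq j_i$. Moreover $j_i\in D$, because $D^-_{i,j_i}\neq D^-_{i,j_i-1}$.
\item[(L)] We have $\phi_i(D\cap[k_i])=0$. No pair $(i,j)$ is in $R$, and $(i,j)\in C$ exactly when $j\geq j_i$. Moreover $j_i\notin D$, because $D^+_{i,j_i}\neq D^+_{i,j_i-1}$.
\end{itemize}

\emph{Monotonicity.} When $N$ increases, so do $D$, $R$, and $H$, while $C$ decreases. By Lemma~\ref{lem:stair}(1), $F$ is nondecreasing.

\emph{Marginals.} Let $N=p_i^{-1}A$. Then $D\cap[k_i]=\{j:x_{ij}\in A\}$. If $\sigma_i(A)=1$, then (W) holds for $i$, so $x_{ij_i}\in A$. Each entry of the row $(i,j_i)$ in a column of $C$ tests a point whose $i$-th coordinate is $x_{ij_i}$. All these entries equal $1$, so $F(N)=1$ by Lemma~\ref{lem:stair}(2). If $\sigma_i(A)=0$, then (L) holds for $i$, so $x_{ij_i}\notin A$. Each entry of the column $(i,j_i)$ in a row of $R$, including the row $*$, tests a point whose $i$-th coordinate is $x_{ij_i}$. All these entries equal $0$, so $F(N)=0$. In particular $F(\emptyset)=0$ and $F(\cZ)=1$, and $F$ is a coupling.

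\emph{Proof of \eqref{eq:target}.} Let $N=\{f\geq t\}$, and suppose that the right-hand side of \eqref{eq:target} equals $1$. For each $i$, the set $E_i=\{j:T_ix_{ij}\in N\}$ is a final segment of $[k_i]$, and $\phi_i(E_i)=1$. If $j\in[k_i]\setminus E_i$, then $E_i\subseteq D^+_{ij}$, so $(i,j)\notin C$. The row $*$ therefore equals $1$ on all of $C$, and $F(N)=1$.

\emph{Depth.} Whether $(i,j)$ lies in $R$, in $C$, or in neither depends only on $D\cap[j]$. Test $z_1,z_2,\dots$ in turn until every $j_i$ has been found. This takes $J=\max_ij_i$ questions and determines $R$ and $C$. By Lemma~\ref{lem:stair}(3), at most $|R|+|C|-1=\sum_i(k_i-j_i+1)$ further questions determine $F(N)$. Since $\sum_i(j_i-1)\geq J-1$, the total is at most
\[
J+s-\sum_i(j_i-1)\leq s+1.\qedhere
\]
\end{proof}

\subsection{Construction of the Optimal Solutions}

\begin{theorem}\label{thm:main}
Let $\mu_1,\dots,\mu_d$ be capacities on finite sets with $\wid(\mu_i)\leq k_i$, and let $s=k_1+\dots+k_d$. For every $f:\cZ\to\bbR$, there are $\pi^-,\pi^+\in\Pi_{s+1}(\bmu)$ such that
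\begin{equation}\label{eq:main}
\pi^-(f\geq t)=\max_i\mu_i(f_i^-\geq t)
\quad\text{and}\quad
\pi^+(f\geq t)=\min_i\mu_i(f_i^+\geq t)
\qquad\text{for all }t\in\bbR.
\end{equation}
Consequently,
\[
\min_{\pi\in\Pi_{s+1}(\bmu)}\pi(f)=\cL(f)
\quad\text{and}\quad
\max_{\pi\in\Pi_{s+1}(\bmu)}\pi(f)=\cU(f).
\]
If each $\mu_i$ is a mixture of $r_i$ simple games, each carried by at most $k_i$ points, then $\pi^-$ and $\pi^+$ can be taken to be mixtures of at most $r_1+\dots+r_d-d+1$ simple games of depth at most $s+1$.
\end{theorem}

\begin{proof}
Choose sections with $f\circ T_i=f_i^+$. Arrange the $r_i$ simple games $\sigma$ that make up $\mu_i$ in nonincreasing order of $\sigma(f_i^+)$. Assign to them consecutive subintervals of $(0,1]$, open on the left and closed on the right, with lengths equal to their weights. Let $\sigma_i^u$ be the game whose interval contains $u$. Then $\mu_i=\int_0^1\sigma_i^u\,du$. By \eqref{eq:simple}, the $\{0,1\}$-valued function $u\mapsto\sigma_i^u(f_i^+\geq t)$ is nonincreasing. Its integral is $\mu_i(f_i^+\geq t)$, so
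\begin{equation}\label{eq:comonotone}
\sigma_i^u(f_i^+\geq t)=1\quad\Longleftrightarrow\quad u\leq\mu_i(f_i^+\geq t).
\end{equation}

The common refinement of the $d$ partitions has at most $1+\sum_i(r_i-1)$ intervals. On each of them, let $F^u$ be the game that Proposition~\ref{prop:games} associates with $\sigma_1^u,\dots,\sigma_d^u$. Then $\pi^+:=\int_0^1F^u\,du$ is an $(s+1)$-additive coupling of $\bmu$. By \eqref{eq:target} and \eqref{eq:comonotone},
\[
\pi^+(f\geq t)\geq\int_0^1\min_i\sigma_i^u(f_i^+\geq t)\,du=\min_i\mu_i(f_i^+\geq t).
\]
The reverse inequality follows from $\pi^+\leq\pi^*$ and \eqref{eq:tails}.

Apply this construction to $\bar\mu_1,\dots,\bar\mu_d$ and $-f$, and let $\pi^-$ be the conjugate of the resulting coupling. Conjugation preserves mixtures, carriers, and depth, so $\pi^-$ is a coupling of $\bmu$ of the required form. For all $t'$,
\[
\pi^-(f>t')=1-\min_i\bar\mu_i(f_i^-\leq t')=\max_i\mu_i(f_i^->t').
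\]
Since $f$ takes finitely many values, choosing $t'$ slightly below $t$ gives the first identity in \eqref{eq:main}. The assertion about $\cL(f)$ and $\cU(f)$ follows by integration.
\end{proof}

Taking $f=\one_N$ shows that $\pi_*$ and $\pi^*$ are already the setwise minimum and maximum of $\Pi_{s+1}(\bmu)$. For probability marginals the theorem gives order $d+1$, and a cancellation improves this when $d$ is odd.

\begin{corollary}\label{cor:prob}
If $\mu_1,\dots,\mu_d$ are probabilities on finite sets, then \eqref{eq:main} holds for couplings $\pi^\pm$ of order at most $2\lfloor d/2\rfloor+1$. Each is a mixture of at most $\sum_i|\cX_i|-d+1$ simple games.
\end{corollary}

\begin{proof}
Here each $\mu_i$ is a mixture of point masses. Given $\sigma_i=\delta_{x_i}$, put $b_0=\one_N(x_1,\dots,x_d)$ and $b_i=\one_N(T_ix_i)$. In the preceding proof, replace the game of Proposition~\ref{prop:games} by
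\begin{equation}\label{eq:median}
F(N)=b_0\Big(1-\prod_{i=1}^d(1-b_i)\Big)+(1-b_0)\prod_{i=1}^db_i.
\end{equation}
This is the median of $b_0$, $\min_{i\geq1}b_i$, and $\max_{i\geq1}b_i$. It is therefore nondecreasing in $N$ and satisfies \eqref{eq:target}. If $N=p_i^{-1}A$, then $b_0=b_i=\one_A(x_i)$, so $F(N)=\one_A(x_i)$. Finally, the coefficient of $b_0b_1\cdots b_d$ is $-(-1)^d-1$, which vanishes for odd $d$.
\end{proof}

The couplings of Theorem~\ref{thm:main} lie in the convex hull of the $(s+1)$-additive simple games. Convex hulls of this kind were studied by Grabisch and Labreuche \cite{GL}. They can also serve as the hypothesis on the marginals, at the cost of a factor of at most two in the order.

\begin{proposition}\label{prop:hull}
If each $\mu_i$ is a mixture of $k_i$-additive simple games on a finite set, then \eqref{eq:main} holds for some $\pi^\pm\in\Pi_{2s-1}(\bmu)$.
\end{proposition}

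\begin{proof}
By the proof of Theorem~\ref{thm:main}, it suffices to find a $(2s-1)$-additive coupling $F$ of $k_i$-additive simple games $\sigma_i$ that satisfies \eqref{eq:target}. A minimal winning set has M\"obius coefficient $1$. We can therefore list, with repetitions if needed, a winning set $\{w_{i1},\dots,w_{ik_i}\}$ of $\sigma_i$ and a winning set $\{v_{i1},\dots,v_{ik_i}\}$ of $\bar\sigma_i$. For $N\subseteq\cZ$ and $0\leq j\leq k_i$, put
\[
\alpha_{ij}=\sigma_i\big(T_i^{-1}N\setminus\{v_{ih}:h>j\}\big),
\qquad
\beta_{ij}=1-\sigma_i\big(T_i^{-1}N\cup\{w_{ih}:h>j\}\big).
\]
Both are nondecreasing in $j$ and vanish at $j=0$, and $\alpha_{ik_i}=1-\beta_{ik_i}=\sigma_i(T_i^{-1}N)$. Let $R=\{(i,j):\alpha_{ij}=1\}$ and $C=\{(i,j):\beta_{ij}=1\}$. For $i\neq i'$, let $H((i,j),(i',j'))$ test whether $N$ contains a fixed point with $i$-th coordinate $v_{ij}$ and $i'$-th coordinate $w_{i'j'}$. Set the other entries to zero, and let $F(N)=\St(R,C,H)$.

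By Lemma~\ref{lem:stair}(1), $F$ is nondecreasing. Let $N=p_i^{-1}A$, so that $T_i^{-1}N=A$. If $\sigma_i(A)=1$, the least $j$ with $\alpha_{ij}=1$ has $v_{ij}\in A$, and the row $(i,j)$ equals $1$ on $C$. If $\sigma_i(A)=0$, the least $j$ with $\beta_{ij}=1$ has $w_{ij}\notin A$, and the column $(i,j)$ vanishes on $R$. Hence $F$ is a coupling. For any $N$ with $\sigma_i(T_i^{-1}N)=1$ for all $i$, we have $C=\emptyset$, which gives \eqref{eq:target}.

For each $i$, exactly one of the $2k_i$ differences $\alpha_{ij}-\alpha_{i,j-1}$ and $\beta_{ij}-\beta_{i,j-1}$ equals $1$, and the others vanish. These differences have degree at most $k_i$ in the indicators $\one_N(z)$, and together they determine $R$ and $C$. For each resulting pair $(R,C)$, the function $\St(R,C,H)$ has degree at most $s-1$, by Lemma~\ref{lem:stair}(3). Thus $F$ is a sum of products of $d$ such differences and one such function, and $\ord(F)\leq2s-1$.
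\end{proof}

\subsection{Optimality of the Order}
Let $\kappa(k_1,\dots,k_d)$ be the least $K$ such that $\cU(f)$ is attained in $\Pi_K(\bmu)$ for all finite spaces, all marginals with $\wid(\mu_i)\leq k_i$, and all $f$. By conjugation, using $\cL(f)$ gives the same number.

\begin{theorem}\label{thm:sharp}
For all $d\geq2$ and all positive integers $k_1,\dots,k_d,k,l$, the following hold.
\begin{enumerate}
\item $s\leq\kappa(k_1,\dots,k_d)\leq s+1$, where $s=k_1+\dots+k_d$.
\item $\kappa(1,\dots,1)=2\lfloor d/2\rfloor+1$.
\item $\kappa(k,l)=k+l+1$.
\end{enumerate}
For each of these lower bounds, there are marginals of the given widths and a set $M$ with $\pi^*(M)=1$ such that couplings of order below the bound exist, and all of them vanish on $M$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main} and Corollary~\ref{cor:prob}. For the lower bounds we take $f=\one_M$.

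(1) Let $\cX_i=\{0,\dots,k_i\}$, and let $\mu_i$ be the simple game whose winning sets are those containing $[k_i]$. Let $M$ consist of the $s$ points with exactly one nonzero coordinate. Then $\pi^*(M)=1$. Removing a point from $M$ removes an element of $[k_i]$ from some projection $p_iM$, so every coupling $\pi$ vanishes on all proper subsets of $M$. Hence $\pi(M)=m^\pi(M)$, which is zero if $\ord(\pi)<s$. A coupling of order $\max_ik_i<s$ is given by $N\mapsto\prod_j\one_N(z_j)$, where $1\leq j\leq\max_ik_i$ and $z_j$ has coordinates $\min(j,k_i)$.

(2) For odd $d$, the claim follows from (1). Let $d$ be even, and take the same example with all $k_i=1$, so that $\mu_i=\delta_1$. Let $G$ be the set of points with at least two nonzero coordinates, and let $\pi\in\Pi_d(\bmu)$. For nonempty $E\subseteq M$, the set $G\cup E$ contains $p_i^{-1}\{1\}$ for some $i$, so $\pi(G\cup E)=1$. In the M\"obius expansion of $\pi$, set the variable of the origin to zero and identify all the variables of $G$. This gives a function of $d+1$ binary variables of degree at most $d$. Its top coefficient vanishes, so
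\[
0=\sum_{E\subseteq M}(-1)^{d-|E|}\big(\pi(G\cup E)-\pi(E)\big)=(-1)^d\big(\pi(G)-1\big)-\pi(M).
\]
Since $d$ is even, $\pi(M)=\pi(G)-1\leq0$.

(3) Let $\cX_1=\{0,\dots,k\}$ and $\cX_2=\{0,\dots,l\}$. Let $\mu_1$ and $\mu_2$ be the simple games whose winning sets are, respectively, those containing $[k]$ and those meeting $[l]$. Put
\[
w=(0,1),\quad U=[k]\times\{0\},\quad V=[k]\times\{1\},\quad W=\cX_1\times\{2,\dots,l\},\quad M=U\cup\{w\}.
\]
Then $\pi^*(M)=1$. By Lemma~\ref{lem:stair}, the game $N\mapsto\St([l],[k],H)$ with $H(y,x)=\one_N(x,y)$ is a coupling of order at most $k+l-1$.

Let $\pi\in\Pi_{k+l}(\bmu)$. For $N\subseteq U\cup V\cup W$, define
\[
\Delta(N):=\pi(N\cup\{w\})-\pi(N)=\sum_{B\subseteq N}c(B),\qquad c(B):=m^\pi(B\cup\{w\}).
\]
Then $0\leq\Delta\leq1$, and $c(B)=0$ when $|B|\geq k+l$. The marginal constraints give three further facts.
\begin{itemize}
\item[(a)] If $|N|<k$, then $p_1(N\cup\{w\})$ does not contain $[k]$, so $\Delta(N)=0$. Hence $c(B)=0$ for $|B|<k$, and $c(B)=\Delta(B)\geq0$ for $|B|=k$. Also $\pi(U)\leq\mu_2(\{0\})=0$, so $c(U)=\pi(M)$.
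\item[(b)] If $N\supseteq\cX_1\times\{j\}$ for some $j\in\{2,\dots,l\}$, then $\pi(N)=1$, so $\Delta(N)=0$.
\item[(c)] If $N\supseteq V$, then $\pi(N\cup\{w\})=1$. Hence $\Delta(U\cup V)\leq\Delta(V)$.
\end{itemize}

We now symmetrize, in the manner of Minsky and Papert \cite{MP}. Form a random set by including the points of $U$, $V$, and $W$ independently, with probabilities $u$, $v$, and $t$, respectively. The expected value of $\Delta$ is the polynomial
\[
P(u,v,t)=\sum_{B\subseteq U\cup V\cup W}c(B)\,u^{|B\cap U|}v^{|B\cap V|}t^{|B\cap W|},
\]
of total degree at most $k+l-1$. By (b), $0\leq P\leq(1-t^{k+1})^{l-1}$ on $[0,1]^3$. In the expansion of $P$ in powers of $1-t$, the coefficients of the powers below $l-1$ therefore vanish for all $(u,v)\in[0,1]^2$, and hence identically. Thus $P=(1-t)^{l-1}Q$ for a polynomial $Q$ of total degree at most $k$.

If $Q\neq0$, the homogeneous parts of lowest degree of $P$ and $Q$ coincide. By (a), $P$ has no terms of degree below $k$. So, whether or not it is zero, $Q$ is the homogeneous part of $P$ of degree $k$. By (a) again, its coefficients are nonnegative, and the coefficient of $u^k$ is $\pi(M)$. Together with (c), this gives
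\[
\pi(M)\leq Q(1,1,0)-Q(0,1,0)=\Delta(U\cup V)-\Delta(V)\leq0.\qedhere
\]
\end{proof}

\begin{remark}
For arbitrary capacities on sets with $n,m\geq2$ points, Theorem~\ref{thm:main} shows that order $n+m+1$ always suffices. The example in (3), with $k=n-1$ and $l=m-1$, shows that order $n+m-1$ can be necessary.
\end{remark}

\begin{remark}
The null points in these examples are not essential. Mix each marginal with the uniform probability, giving the latter weight $\varepsilon$. The widths do not increase, and $\pi^*(M)\to1$ as $\varepsilon\to0$. The set of $K$-additive capacities on $\cZ$ is compact. So, for $K$ one less than the stated lower bound, the maximum of $\pi(M)$ over $K$-additive couplings tends to $0$.
\end{remark}

\section{Continuous Capacities on Polish Spaces}\label{sec:polish}

The order in Theorem~\ref{thm:main} depends only on the widths, which suggests an extension to infinite spaces. In this section, the $\cX_i$ are nonempty Polish spaces, and capacities and couplings are defined on Borel sets.

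\begin{definition}
A capacity $\gamma$ is \emph{continuous} if $\gamma(A_n)\to\gamma(A)$ whenever $A_n\uparrow A$ or $A_n\downarrow A$. It is \emph{$K$-additive} if its restriction to every finite subalgebra is $K$-additive as a capacity on the set of atoms. It has \emph{width at most $k$} if
\[
\gamma(A)=\mathbb E\,\phi\big(\{j\in[k]:\xi_j\in A\}\big)
\]
for a random tuple $(\phi,\xi_1,\dots,\xi_k)$ consisting of a simple game on $[k]$ and $k$ points of the space.
\end{definition}

Capacities of finite width are continuous, by dominated convergence. The largest coupling is not continuous in general, even for Lebesgue marginals on $[0,1]$: the sets $\{0<|x-y|<1/n\}$ have full projections and decrease to $\emptyset$. Requiring continuity nevertheless leaves the bounds unchanged. For any $A\subseteq\cX_i$, write $\mu_i^\circ(A)=\inf\{\mu_i(B):B\supseteq A,\ B\text{ Borel}\}$.

\begin{theorem}\label{thm:polish}
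Let $\mu_1,\dots,\mu_d$ be continuous capacities on Polish spaces, and let $f:\cZ\to\bbR$ be bounded and Borel. Put $G(t)=\min_i\mu_i^\circ(p_i\{f\geq t\})$. Then
\begin{equation}\label{eq:polish}
\sup_\pi\pi(f)=\int_0^\infty G(t)\,dt+\int_{-\infty}^0\big(G(t)-1\big)\,dt,
\end{equation}
where the supremum may be taken over any one of the following classes:
\begin{enumerate}
\item all couplings;
\item the continuous couplings;
\item the continuous $(k_1+\dots+k_d+1)$-additive couplings, if each $\mu_i$ has width at most $k_i$;
\item the continuous $(2\lfloor d/2\rfloor+1)$-additive couplings, if each $\mu_i$ is a probability.
\end{enumerate}
If the spaces are compact and $f$ is continuous, the supremum is attained in each case.
\end{theorem}

The corresponding statement for the infimum follows by applying the theorem to $\bar\mu_1,\dots,\bar\mu_d$ and $-f$.

We use two classical results. The first is Choquet's capacitability theorem \cite[Theorem 30.13]{Kechris}. Let $\Gamma$ be a finite nonnegative nondecreasing function on all subsets of a Polish space. Suppose that $\Gamma$ is continuous along increasing sequences, and that its value on each compact set is the infimum of its values on open supersets. Then its value on each Borel set is the supremum of its values on compact subsets. The second is a case of the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kechris}: if $E\subseteq\cZ$ is $\sigma$-compact, there is a Borel map $T:p_iE\to E$ with $p_i(Tx)=x$.

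\begin{proof}[Proof of Theorem~\ref{thm:polish}]
By monotonicity, $\pi(f\geq t)\leq G(t)$ for every coupling. This gives the inequality $\leq$ in \eqref{eq:polish}.

\emph{Step 1.} We show that, for any Borel sections $T_i$, each of the classes contains a coupling with
\begin{equation}\label{eq:sections}
\pi(f\geq t)\geq\min_i\mu_i(f\circ T_i\geq t)\qquad\text{for all }t.
\end{equation}

For (1) and (2), we start from the iterated Choquet product (see \cite{Ghirardato}). For two factors, let $\pi_0(N)$ be the Choquet integral with respect to $\mu_1$ of the function $x\mapsto\mu_2(\{y:(x,y)\in N\})$. This function is Borel when $N$ is a finite union of Borel rectangles. By continuity of $\mu_2$ and the monotone class theorem, it is Borel for all Borel $N$. The capacity $\pi_0$ has marginals $\mu_1$ and $\mu_2$. It is continuous, because Choquet integration with respect to $\mu_1$ commutes with bounded monotone limits; to see this, use strict level sets for increasing sequences and weak level sets for decreasing ones. Iteration gives a continuous coupling $\pi_0$ of all $d$ marginals. Now put
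\[
\pi(N)=\max\Big(\pi_0(N),\ \min_i\mu_i(T_i^{-1}N)\Big).
\]
This is a continuous capacity that satisfies \eqref{eq:sections}. For $N=p_i^{-1}A$, the second term is at most $\mu_i(A)=\pi_0(N)$, so $\pi$ is a coupling.

For (3), let $\omega_i$ be a random tuple representing $\mu_i$, and let $\sigma_i$ be the associated random game \eqref{eq:game}. The random variable $Y_i=\sigma_i(f\circ T_i)$ is a Borel function of $\omega_i$, and $\mathbb P(Y_i\geq t)=\mu_i(f\circ T_i\geq t)$. Couple $Y_1,\dots,Y_d$ comonotonically, and then draw each $\omega_i$ from its regular conditional distribution given $Y_i$. Let $F$ be the resulting random game of Proposition~\ref{prop:games}, with ties in the relabelling broken by index. The value $F(N)$ is one of finitely many Boolean functions applied to the indicators of finitely many points. Both the function and the points depend on $(\omega_1,\dots,\omega_d)$ in a Borel way. Hence $\pi=\mathbb EF$ is a well-defined coupling, and it is continuous by dominated convergence. On a finite subalgebra, testing a point amounts to testing its atom, so $\pi$ is $(s+1)$-additive. Finally,
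\[
\pi(f\geq t)\geq\mathbb P\big(\min_iY_i\geq t\big)=\min_i\mathbb P(Y_i\geq t),
\]
which is \eqref{eq:sections}. For (4), use the game \eqref{eq:median} in the same argument.

\emph{Step 2.} We choose the sections. Fix $i$, and put $\Gamma(N)=\mu_i^\circ(p_iN)$ for $N\subseteq\cZ$. The infimum defining $\mu_i^\circ$ is attained, by taking a countable intersection. If $A_n\uparrow A$ and $B_n\supseteq A_n$ attains it for $A_n$, then the increasing Borel sets $\bigcap_{m\geq n}B_m$ also attain it for $A_n$. Their union contains $A$, so continuity of $\mu_i$ gives $\mu_i^\circ(A_n)\to\mu_i^\circ(A)$. Thus $\Gamma$ is continuous along increasing sequences. If $E\subseteq\cZ$ is compact, the open $1/n$-neighbourhoods $O_n$ of $p_iE$ decrease to $p_iE$, so $\Gamma(p_i^{-1}O_n)\to\Gamma(E)$. Choquet's theorem therefore applies to $\Gamma$.

Let $\varepsilon>0$. For each $a\in\varepsilon\mathbb Z$, it yields a $\sigma$-compact set $E_a\subseteq\{f\geq a\}$ with $\mu_i(p_iE_a)=\Gamma(\{f\geq a\})$. These sets are empty for large $a$. For $x\in\bigcup_ap_iE_a$, take the largest $a$ with $x\in p_iE_a$, and define $T_ix$ by a Borel selection from $E_a$. For all other $x$, let $T_ix$ have $i$-th coordinate $x$ and fixed remaining coordinates. Then $T_i$ is a Borel section, and $\{f\circ T_i\geq a\}\supseteq p_iE_a$ for every $a\in\varepsilon\mathbb Z$. Given $t$, choose $a\in\varepsilon\mathbb Z$ with $t-\varepsilon<a\leq t$. Then
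\[
\mu_i(f\circ T_i\geq t-\varepsilon)\geq\Gamma(\{f\geq a\})\geq G(t).
\]
The coupling of Step 1 thus satisfies $\pi(f+\varepsilon\geq t)\geq G(t)$ for all $t$. So $\pi(f)+\varepsilon$ is at least the right-hand side of \eqref{eq:polish}, and \eqref{eq:polish} follows.

If the spaces are compact and $f$ is continuous, then $f_i^+$ is continuous. The set $\{z:f(z)=f_i^+(p_iz)\}$ is compact and projects onto $\cX_i$. A Borel selection $T_i$ from it satisfies $\{f\circ T_i\geq t\}=p_i\{f\geq t\}$, and Step 1 gives an optimal coupling.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{From Classical Transport to Transport of Capacities}
For two probability marginals on finite sets, Corollary~\ref{cor:prob} leaves at most three distinct maxima, corresponding to $K=1$, $K=2$, and $K\geq3$. All three can differ. Let $\cX_1=\cX_2=\{0,1\}$, let both marginals put mass $\varepsilon\in(0,1/3)$ at $0$, and let $f(x,y)=(x-y)^2$. Then $f=\one_M$ with $M=\{(0,1),(1,0)\}$. Write $b_{xy}=\one_N(x,y)$.

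For $K=1$, the maximum of $\pi(f)$ is the classical value $2\varepsilon$. For $K=2$, the M\"obius coefficient of $M\cup\{(1,1)\}$ vanishes, so
\[
\pi(M)=\pi(M\cup\{(1,1)\})-2(1-\varepsilon)+\pi(\{(1,1)\})+\pi(\{(0,1)\})+\pi(\{(1,0)\}).
\]
The four values of $\pi$ on the right are at most $1$, $1-\varepsilon$, $\varepsilon$, and $\varepsilon$, which gives $\pi(M)\leq3\varepsilon$. Equality holds for the coupling
\[
(1-3\varepsilon)\,b_{11}+\varepsilon\big(\max(b_{11},b_{01})+\max(b_{11},b_{10})+b_{01}b_{10}\big).
\]
For $K\geq3$, the maximum is $\cU(f)=1$, attained by
\[
(1-\varepsilon)\operatorname{med}(b_{11},b_{01},b_{10})+\varepsilon\operatorname{med}(b_{00},b_{01},b_{10}).
\]

The experiment in \cite[Section 6.1]{GSZ} uses probability marginals on $30$ and $20$ points, for which a general coupling has $2^{600}$ coordinates. By Corollary~\ref{cor:prob}, each bound is attained by a mixture of at most $49$ medians of three points. Such a mixture has at most $196$ nonzero M\"obius coefficients.

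\subsection{Counterparty Credit Risk}
In the model of \cite[Section 6.2]{GSZ}, exposures follow a probability on $1066$ states, and credit ratings follow a distorted probability on $16$ states. The product space has $17{,}056$ points. The widths are at most $1$ and $16$, so Theorem~\ref{thm:main} gives a worst-case coupling of order at most $18$, for every distortion and however finely the exposures are discretized. For the distortion $g(p)=1-(1-p)^k$ with $k$ a positive integer, Lemma~\ref{lem:width}(3) gives order at most $k+2$, whatever the number of counterparties and rating classes.

\section{Conclusion}\label{sec:conclusion}

On finite spaces, the bounds of \cite{GSZ} and their analogues for $d$ marginals are attained by couplings whose order is at most one more than the sum of the marginal widths. Restricting the order of the joint model can therefore tighten the bounds only below this level. The worst-case threshold is now known exactly for two marginals and for probability marginals, and to within one in all other cases. For continuous marginals and bounded Borel losses on Polish spaces, the bounds are sharp over continuous couplings, with the same control of the order when the widths are finite.

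Unlike $\pi^*$ and $\pi_*$, our optimizers depend on the loss, and we do not claim that they are submodular. Two questions remain open. The first is which of the two values in Theorem~\ref{thm:sharp}(1) occurs for general widths when $d\geq3$. The second concerns $k$-additive marginals with $k\geq3$ that are not mixtures of $k$-additive simple games. Theorem~\ref{thm:main} applies to them through their widths, but we do not know whether an order depending only on $k$ and $d$ suffices.

\end{document}
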